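# LOAD CONDITIONS FOR SELECTING NON-OVERLAPPING SIMPLE RANDOM SAMPLES FROM OVERLAPPING FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Any number of surveys use simple random sampling without replacement (SRSWOR) on frames that may intersect in any pattern. We ask when the selection can be coordinated so that no unit ever falls in two samples, while every survey keeps its entire design. Call the sum of a unit's inclusion probabilities its load. Loads of at most 1 are necessary but not sufficient. We prove that loads of at most $1/(1+r)$ are sufficient when the sample sizes of surveys with intersecting frames differ by a factor of at most $r$. This threshold is best possible for every $r\ge1$. We also prove that loads of at most $1-5n/N$ are sufficient, where $n$ is the largest sample size and $N$ the smallest frame size. Here 5 cannot be replaced by any constant below 1. Both proofs rotate all the samples together, by a Markov process in which each survey behaves as if it were alone. Under the first condition we obtain a selection algorithm with polynomial expected running time. It gives disjoint samples, exact first-order inclusion probabilities, and designs that are correct up to any prescribed error in total variation.

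## 1. INTRODUCTION

This article concerns the negative coordination of many SRSWOR samples of fixed size. The surveys must be *integrated* in the sense of Mitra and Pathak (1984): each must keep its inclusion probabilities of all orders. For two surveys, Mach, Reiss and Şchiopu-Kratina (2005, 2006) minimized the expected overlap under this requirement by the Northwest Corner Rule (NWCR). They observed that on a single frame the overlap disappears as soon as there is room for both samples. They also noted that their minimization does not extend readily beyond two surveys. We ask how much room is needed to remove the overlap altogether when there are many surveys, each with its own frame.

The natural measure of room is the *load* of a unit, which is the expected number of samples that contain it. Disjoint samples require loads of at most 1. For Poisson sampling nothing more is needed, since the permanent random numbers of Brewer, Early and Joyce (1972) can be used with disjoint selection intervals. Nor is more needed for samples of one unit, by the theorem of Birkhoff (1946). For larger SRSWOR samples the condition is not sufficient, even with two surveys (Example 1).

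Matei and Tillé (2005) studied when the overlap of two designs attains the bounds set by the inclusion probabilities. Practical methods for spreading the burden of many surveys include those of Rivière (2001), Nedyalkova, Pea and Tillé (2008), and Boonstra and Smeets (2026). We have not found in this literature a load condition that guarantees disjoint SRSWOR samples on arbitrary frames. The closest result we know is a theorem of Aharoni, Berger and Ziv (2007) on independent transversals. It implies that loads of at most $1/(2n)$ suffice, where $n$ is the largest sample size (see Section 5).

We show that the permissible load need not decrease as the samples grow. If sample sizes are within a factor $r$ of each other, the threshold is exactly $1/(1+r)$ (Theorem 1). If all frames are large compared with the samples, the loads can be close to 1. The margin that must be left below 1 is, in the worst case, of the order of the largest sample size divided by the smallest frame size (Theorem 2). Neither condition involves the number of surveys.

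The NWCR method groups samples by the number of units they take from a common pool. With many frames, the groups may be single samples, so we proceed differently. We let each survey repeatedly exchange one sampled unit for another. When the unit it wants belongs to a second survey, that survey makes an exchange at the same instant, and so on along a chain. If the rates of the chains are chosen correctly, no survey can detect the others, and a stationary distribution solves the problem. Taking the stationary distribution of a coupled Markov process is a standard device, and processes coupled so as never to collide were studied by Angel, Holroyd, Martin, Wilson and Winkler (2013). Our contribution is to construct the rates so that no survey appears twice in a chain.

The results have limits. They assume that all frames are known in advance, and they do not minimize the overlap when some is unavoidable. Theorem 1 extends to stratified designs, but only with $r$ comparing total sample sizes with stratum sample sizes. Theorem 2 is proved for unstratified designs and comes without an efficient algorithm.

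Section 2 formulates the problem and reduces it to the choice of rates (Proposition 1). Section 3 treats samples of comparable sizes and gives the selection algorithm. Section 4 treats large frames. Section 5 compares our conditions with those obtainable by other methods.

## 2. THE TRANSPORTATION PROBLEM FOR ANY NUMBER OF SURVEYS

Survey $i$, for $i=1,\dots,k$, selects an SRSWOR of $n_i\ge1$ units from a finite frame $U_i$ of size $N_i$. Its sampling fraction is $f_i=n_i/N_i$. The population is the union of the frames, and the load of a unit $y$ is

$$L(y)=\sum_{i:\,y\in U_i}f_i .$$

We write $m_j$ for the largest sample size among the surveys whose frames meet $U_j$, including survey $j$ itself.

A *disjoint system* is a list $S=(s_1,\dots,s_k)$ of pairwise disjoint sets with $s_i\subseteq U_i$ and $|s_i|=n_i$. A *non-overlapping integration* is a probability distribution $X$ on disjoint systems that solves the transportation problem

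$$\text{(TP)}\qquad \sum_{S:\,s_i=s}X(S)=\binom{N_i}{n_i}^{-1}\quad\text{for every } i \text{ and every } s\subseteq U_i \text{ with } |s|=n_i .$$

If only first-order inclusion probabilities are prescribed, the solution is classical.

**Lemma 1:** If $L(y)\le1$ for all $y$, there is a random disjoint system with $\Pr(y\in s_i)=f_i$ for all $i$ and all $y\in U_i$.

**Proof:** Consider the nonnegative arrays $(\xi_{iy})$, indexed by $y\in U_i$, with $\sum_y\xi_{iy}=n_i$ and $\sum_i\xi_{iy}\le1$. They form a transportation polytope. Its vertices are integral, so they are the disjoint systems. The array $\xi_{iy}=f_i$ belongs to the polytope and is therefore a mixture of its vertices. ■

**Example 1:** Let $n_1=n_2=2$, $N_1=3$, $N_2=6$ and $U_1\subset U_2$. No load exceeds $2/3+1/3=1$. However, $s_2$ lies inside $U_1$ with probability $1/5$, and it must then meet $s_1$. Thus (TP) has no solution.

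More generally, let $\ell$ surveys select $a$ units each from one frame $U$ of size $N=\ell a+b-1$. Let one further survey select $b$ units from a frame of size $M$ that contains $U$. With positive probability, this last sample lies inside $U$. Then $N+1$ selections are made among $N$ units, so again (TP) has no solution. The largest load is

$$\frac{\ell a}{N}+\frac bM=1-\frac{b-1}{N}+\frac bM, \tag{1}$$

and $M$ can be as large as we wish. ■

We now describe how to pass from one disjoint system to another. Fix $S$. A unit of $s_i$ is *occupied*, and survey $i$ is its *owner*. All other units are *free*. An *exchange* of survey $i$ is an ordered pair $(y,z)$ with $y\in U_i\setminus s_i$ and $z\in s_i$. To perform it, the survey takes $y$ and gives up $z$.

**Definition 1:** A *chain* is a sequence $H=(y_0,y_1,\dots,y_t)$ in which $y_0$ is free, $y_1,\dots,y_t$ are occupied and have distinct owners, and each consecutive pair is an exchange. A *cycle* is a sequence $(y_1,\dots,y_t)$, $t\ge2$, of occupied units with distinct owners, in which each consecutive pair and the pair $(y_t,y_1)$ are exchanges. ■

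We write $Hz$ for $H$ with $z$ appended. Performing all exchanges of a chain or cycle simultaneously gives another disjoint system, and each survey makes at most one exchange. When weights are assigned to chains and cycles, the weight of an exchange means the total weight of those that use it.

**Definition 2:** A *schedule* for $S$ is an assignment of nonnegative weights to chains and cycles under which, for each $i$, every exchange of survey $i$ has weight $1/N_i$. ■

**Proposition 1:** If all loads are at most 1 and every disjoint system has a schedule, then a non-overlapping integration exists.

**Proof:** By Lemma 1, the finite set of disjoint systems is not empty. Fix a schedule for each of them. Consider the continuous-time Markov process that, in state $S$, performs each chain or cycle at a rate equal to its weight. Let $G$ be its generator and let $\varphi$ depend only on $s_i$. A chain or cycle uses at most one exchange of survey $i$, so

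$$G\varphi(S)=\frac1{N_i}\sum_{z\in s_i}\ \sum_{y\in U_i\setminus s_i}\big[\varphi(s_i\cup\{y\}\setminus\{z\})-\varphi(s_i)\big]. \tag{2}$$

The right-hand side does not involve the other samples. Hence $s_i$ is a Markov process by itself, namely the Bernoulli–Laplace process. That process is irreducible and has symmetric rates, so SRSWOR is its only stationary distribution.

The joint process has a finite state space, so it has a stationary distribution $X$. Each marginal of $X$ is stationary for (2). Therefore $X$ solves (TP). ■

**Remark 1:** Regard the exchange $(y,z)$ as an arc from $y$ to $z$ carrying the flow $1/N_i$. A unit $z\in s_i$ receives $1-f_i$ and sends out $L(z)-f_i$. When loads are at most 1, this flow therefore decomposes into cycles and paths that start at free units. The difficulty lies entirely in making the owners along each path or cycle distinct. If every $n_i$ is 1, they are automatically distinct. ■

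## 3. SAMPLES OF COMPARABLE SIZES

### 3.1 Notation and Definitions

Fix a disjoint system $S$. In this section we use only chains, and we build the schedule in steps.

A *request* is a pair $(y,i)$ with $y\in U_i\setminus s_i$. It stands for the $n_i$ exchanges $(y,z)$, $z\in s_i$, which together need the weight $f_i$. At each step, every request is either *open* or *met*.

**Definition 3:** Nonnegative weights on chains are *balanced* if the following hold.

- **(B1)** The exchange $(y,z)$, $z\in s_i$, has weight $1/N_i$ if $(y,i)$ is met, and weight 0 if it is open.
- **(B2)** For $i\ne j$, the total weight of the chains in which some unit of $s_i$ comes anywhere before $x$ is the same for all $x\in s_j$. ■

Let $\alpha(y)$ be the sum of $f_i$ over the open requests $(y,i)$. For $y\in s_j$, let $\beta(y)$ be the number of open requests of survey $j$ divided by $N_j$. For free $y$, let $\beta(y)=0$. An open request of survey $i$ contributes $f_i$ to the total of $\alpha$ and $n_i/N_i$ to the total of $\beta$. Hence

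$$\sum_y\alpha(y)=\sum_y\beta(y). \tag{3}$$

### 3.2 Simultaneous Selection without Overlap

**Construction of a schedule.** Begin with all weights zero and all requests open. Repeat the following until no request is open.

1. Choose an open request $(y,i)$ with $\alpha(y)\ge\beta(y)$.
2. If $y$ is free, give the weight $1/N_i$ to each chain $(y,z)$, $z\in s_i$. If $y$ is occupied, withdraw a total weight of $f_i$ from the chains that end at $y$ and contain no unit of $s_i$. Divide the amount withdrawn from each such chain $H$ equally among the chains $Hz$, $z\in s_i$.
3. Declare $(y,i)$ met.

**Theorem 1:** Let $r\ge1$ be a real number.

(a) If $m_j\le rn_j$ for every survey $j$, and every load is at most $1/(1+r)$, then a non-overlapping integration exists.

(b) Part (a) is false if $1/(1+r)$ is replaced by any larger constant, even for two surveys.

**Proof:** (a) Put $\theta=1/(1+r)$, so that $r\theta=1-\theta$. The initial weights are balanced. We show that, from any balanced weights with an open request, the three steps can be carried out and lead to balanced weights. When all requests are met, (B1) says that we have a schedule, and Proposition 1 applies.

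By (3), the sum of $\alpha$ over the units with $\alpha>0$ is at least the sum of $\beta$ over those units. One of them thus has $\alpha(y)\ge\beta(y)$, and step 1 is possible.

Step 2 is clearly possible if $y$ is free. Suppose instead that $y\in s_j$. Then $j\ne i$ and $y\in U_i\cap U_j$, so $n_i\le rn_j$. By (B1), the chains that contain $y$ have weight

$$\frac{N_j-n_j}{N_j}-\beta(y)=1-f_j-\beta(y).$$

Those that continue beyond $y$ have weight $L(y)-f_j-\alpha(y)$. The chains that end at $y$ therefore have weight

$$1-L(y)+\alpha(y)-\beta(y)\ \ge\ 1-\theta. \tag{4}$$

We now bound the part of this weight that cannot be used. For each $z\in s_i$, the chains that continue beyond $z$ have weight at most $L(z)-f_i\le\theta-f_i$. So the chains that visit $s_i$ and later $s_j$ have weight at most $n_i(\theta-f_i)$. Each of them contains exactly one unit of $s_j$, and by (B2) their weight is shared equally among these $n_j$ units. Hence the chains that visit $s_i$ before $y$ have weight at most

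$$\frac{n_i}{n_j}(\theta-f_i)\ \le\ r(\theta-f_i)\ \le\ 1-\theta-f_i. \tag{5}$$

Subtracting (5) from (4) leaves a weight of at least $f_i$ on chains that end at $y$ and avoid $s_i$. Thus step 2 is possible.

Step 2 gives the weight $f_i/n_i=1/N_i$ to each exchange $(y,z)$, $z\in s_i$. It changes the weight of no other exchange, since $Hz$ retains the exchanges of $H$. So (B1) holds after step 3. The new unit is always the last of its chain. The totals in (B2) therefore change only for $x\in s_i$, and they increase by the same amount for all such $x$. So (B2) holds as well.

(b) In Example 1, take $\ell=1$ and $b=\lfloor ra\rfloor$. The condition on the sample sizes holds, and (TP) has no solution. The largest load is $a/(a+b-1)+b/M$. It tends to $1/(1+r)$ if we let first $M$ and then $a$ tend to infinity. ■

**Remark 2:** The threshold is exact as a function of $r$. If the sample sizes are restricted to lie between two given integers $a\le b$, the proof places the threshold between $a/(a+b)$ and $a/(a+b-1)$. We have not determined it within this interval. For $a=b=1$ it is the upper endpoint, by Lemma 1. ■

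**Corollary 1 (Stratified designs):** Let each survey have its own stratification, with SRSWOR applied independently in its strata. Suppose that the total sample size of each survey is at most $r$ times the sample size of every stratum that meets its frame, its own strata included. If all loads are at most $1/(1+r)$, the samples can be made pairwise disjoint while each survey keeps its entire design, including the independence of its strata.

**Proof:** Let $i$ and $j$ now index strata, and require the owners along a chain to belong to distinct surveys. In Proposition 1, the sample of a survey then has as its generator the sum of the generators (2) of its strata. Its only stationary distribution is the product of the SRSWOR designs.

In (B2) and in the second sentence of step 2, replace "unit of $s_i$" by "unit sampled by the survey $g$ to which $i$ belongs". Impose (B2) only for strata $j$ outside $g$. If $(y,i)$ is a request and $y\in s_j$, then $j$ is outside $g$, because the strata of $g$ are disjoint. The bound (4) is unchanged.

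Let $\nu$ be the total sample size of $g$, so that $\nu\le rn_j$ and $\nu\le rn_i$. The bound (5) becomes

$$\frac1{n_j}\sum_{h\in g}n_h(\theta-f_h)\ \le\ \frac r\nu\,(\nu\theta-n_if_i)\ \le\ 1-\theta-f_i .$$

The rest of the proof is the same. ■

**Remark 3:** Total sample sizes cannot be replaced by stratum sample sizes in Corollary 1. Let one survey select one unit from each of $t$ strata of size $M$. Let a second survey select one unit from a frame made up of one unit from each of these strata. No load exceeds $1/t+1/M$, yet the first survey can select the whole frame of the second. ■

### 3.3 Applications

The proof of Theorem 1 leads to a selection procedure that needs no list of samples.

**Selection Algorithm 1 (Simultaneous selection without overlap):** Choose $T>0$ and draw a disjoint system as in Lemma 1. Run the process of Proposition 1 from this system for a time $T$, constructing the schedule of each state when that state is reached. Output the state at time $T$. ■

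**Proposition 2:** Under the conditions of Theorem 1(a), Selection Algorithm 1 has the following properties.

(a) The samples are always disjoint, and $\Pr(y\in s_i)=f_i$ for every $y\in U_i$.

(b) The distribution of $s_i$ is within $n_ie^{-T}$ of SRSWOR in total variation.

(c) The algorithm can be implemented with an expected running time polynomial in $\sum_iN_i$ and $T$.

The proof is in the Appendix. By (a), the usual estimators of totals are exactly unbiased for every $T$. By (b), the choice $T=\log(\max_i n_i/\varepsilon)$ makes the inclusion probabilities of all orders correct to within $\varepsilon$.

**Application 1 (Rotating panels):** Start the process of Proposition 1 from a stationary distribution. At every date, the panels are disjoint and each is an SRSWOR. By (2), the whole history of each panel has the distribution it would have if that survey were the only one. ■

## 4. FRAMES THAT ARE LARGE RELATIVE TO THE SAMPLES

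### 4.1 Simultaneous Selection without Overlap

The examples that attain the threshold in Theorem 1 have a frame no larger than two samples. We now show that larger frames permit loads close to 1.

The construction of Section 3 never extends a chain to a survey that the chain has already visited. Here we allow the chain to return to such a survey, but only at the unit it used before. This closes a cycle, which we remove, as in the loop erasure of Lawler (1980). Chains that have not yet visited the survey are steered toward its other units, so that all its exchanges receive equal weight.

**Construction of a random walk on chains.** Fix a disjoint system $S$, and suppose that all loads are less than 1. The walk has two sets of parameters:

- a number $p(z)\in[0,1]$ for each occupied unit $z$;
- a number $q(y,z)\in[0,2/n_i]$ for each exchange $(y,z)$ of each survey $i$, with $\sum_{z\in s_i}q(y,z)=1$.

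The set $K$ of parameter values $(p,q)$ is nonempty, compact and convex.

One walk starts from each free unit $y_0$, at the chain $(y_0)$. If the current chain $H$ ends at $y$, the walk stops with probability $1-L(y)$. Otherwise it *calls* one survey whose frame contains $y$, survey $i$ being called with probability $f_i$. There are three cases.

1. If $y\in s_i$, the chain stays as it is. This counts as a new visit to $H$.
2. If $H$ contains no unit of $s_i$, the walk moves to $Hz$, where $z\in s_i$ is drawn with probability $q(y,z)$.
3. If $H$ contains a unit $z\in s_i$ other than $y$, the walk stops with probability $1-p(z)$. With probability $p(z)$, it records the cycle formed by the part of $H$ from $z$ to $y$, and it moves to the initial part of $H$ that ends at $z$.

Let $v(H)$ be the expected number of visits to $H$, summed over all the walks. Let $V(y)$ be the sum of $v(H)$ over the chains that end at $y$. Let $V(y,z)$ be the same sum over the chains that end at $y$ and contain $z$. The stopping probabilities are bounded away from zero, so these quantities are finite and continuous in $(p,q)$. For a free unit, $V(y)=1$.

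**Lemma 2:** Suppose that

$$N_j\,[1-L(y)]\ \ge\ 5m_j\qquad\text{for every } j \text{ and every } y\in U_j. \tag{6}$$

Then, for every $(p,q)\in K$ and every exchange $(x,z)$ of survey $i$, we have $V(x,z)\le V(z)/(2n_i)$.

**Proof:** If $x$ is free, then $V(x,z)=0$. So let $x\in s_j$. Then $j\ne i$, and $n_i\le m_j$ because $x\in U_i\cap U_j$.

At a chain ending at $y$, the probability of calling $j$ is 0 if $y\notin U_j$. Otherwise it is $f_j\le[1-L(y)]/5$, by (6). In both cases it is at most one fifth of the probability of stopping. A walk stops only once. Thus, from any state, the expected number of future calls of $j$ is at most $1/5$.

A chain that ends at $x$ and contains $z$ has the form $Hx$, where $H$ contains $z$, avoids $s_j$, and ends at some $y\in U_j$. The expected number of moves from $H$ to $Hx$ is $v(H)f_jq(y,x)$. Any other visit to $Hx$ results from a call of $j$ made after the first such move of that walk. The expected number of walks that make such a move is at most the expected number of these moves. Therefore

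$$v(Hx)\ \le\ \frac65\,v(H)f_j\,q(y,x)\ \le\ \frac{12}{5N_j}\,v(H)\ \le\ \frac{12}{25m_j}\,v(H)\,[1-L(y)],$$

where the last inequality is (6).

Now sum over $H$. The sum of $v(H)[1-L(y)]$ is at most the expected number of walks that stop at a chain containing $z$. Each such walk has visited a chain ending at $z$, so this number is at most $V(z)$. Hence $V(x,z)\le12V(z)/(25m_j)\le V(z)/(2n_i)$. ■

**Theorem 2:** (a) If (6) holds, then a non-overlapping integration exists. In particular, one exists if every load is at most $1-5\max_in_i/\min_iN_i$.

(b) Both statements in (a) are false if 5 is replaced by a constant $c<1$. This remains so when all sample sizes are equal and all sampling fractions are below any given positive bound.

**Proof:** (a) Condition (6) makes all loads less than 1. By Proposition 1, it suffices to find a schedule for an arbitrary disjoint system $S$.

We first choose the parameters. Given $(p,q)\in K$, define, for $z\in s_i$ and $y\in U_i\setminus s_i$,

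$$p'(z)=\frac1{\max\{1,V(z)\}},\qquad B(y,z)=p'(z)V(y,z),\qquad B_i(y)=\sum_{z\in s_i}B(y,z),$$

$$q'(y,z)=\frac{1/n_i-B(y,z)}{1-B_i(y)} .$$

By Lemma 2, $B(y,z)\le1/(2n_i)$, and so $B_i(y)\le1/2$. It follows that $0\le q'(y,z)\le2/n_i$. Also, $\sum_{z\in s_i}q'(y,z)=1$. Thus $(p,q)\mapsto(p',q')$ maps $K$ continuously into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

For an exchange $(y,z)$ of survey $i$, let $F(y,z)$ be the expected number of moves from a chain ending at $y$ to a chain ending at $z$. Such moves arise in cases 2 and 3, so

$$F(y,z)=f_i\Big[p(z)V(y,z)+q(y,z)\Big(V(y)-\sum_{z'\in s_i}V(y,z')\Big)\Big].$$

Put $e(y)=V(y)-1$. At the fixed point, $p(z)V(y,z)=B(y,z)$ and $\sum_{z'}V(y,z')\ge B_i(y)$. The formula for $q$ then gives

$$F(y,z)\ \le\ f_i\big[B(y,z)+q(y,z)\big(V(y)-B_i(y)\big)\big]\ =\ \frac1{N_i}+f_i\,q(y,z)\,e(y). \tag{7}$$

Equality holds in (7) if $p$ is identically 1.

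Counting the ways of arriving at a chain that ends at $z\in s_i$, we have

$$V(z)=f_iV(z)+\sum_{y\in U_i\setminus s_i}F(y,z).$$

Since $(N_i-n_i)/N_i=1-f_i$, inequality (7) yields

$$e(z)\ \le\ f_i\,e(z)+f_i\sum_{y\in U_i\setminus s_i}q(y,z)\,e(y). \tag{8}$$

Take positive parts in (8) and sum over all occupied $z$. Because $\sum_{z\in s_i}q(y,z)=1$, and $e$ vanishes on free units, we obtain

$$\sum_ye^+(y)\le\sum_yL(y)\,e^+(y).$$

All loads are less than 1, so $e^+=0$. Hence $V\le1$ and $p$ is identically 1. Now (7) and (8) are equalities, and the same summation with $|e|$ in place of $e^+$ shows that $e=0$. We conclude that $F(y,z)=1/N_i$ for every exchange of survey $i$.

Finally, give each chain a weight equal to the expected number of walks that stop there. Give each cycle a weight equal to the expected number of times it is recorded. An exchange appended in case 2 either survives in the final chain or is removed as part of one recorded cycle. An exchange made in case 3 belongs to the cycle recorded at that moment. Every move is therefore counted exactly once, and the exchange $(y,z)$ has weight $F(y,z)=1/N_i$. This is a schedule.

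(b) In Example 1, take $a=b$ so large that $b-1>cb$. By (1), for large $M$ every load is at most $1-cb/N$. Since $N$ is the smallest frame size, both conditions in (a) hold with $c$ in place of 5. Yet (TP) has no solution. The sampling fractions are at most $b/N$, which tends to 0 as $\ell$ increases. ■

### 4.2 Applications

**Application 2 (Equal sample sizes):** Suppose that all samples have the same size and that no sampling fraction exceeds $f$. By Theorems 1 and 2, a non-overlapping integration exists whenever all loads are at most $\max\{1/2,\ 1-5f\}$. ■

**Application 3 (Very unequal sample sizes):** Theorem 2 puts no restriction on the ratios of the sample sizes. If every frame is at least 50 times as large as the largest sample, loads of up to $0.9$ are permitted. The rotation scheme of Application 1 is available in this case too. ■

## 5. COMPARISON WITH OTHER METHODS

We compare our conditions with those given by three other approaches.

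*1. Poisson sampling with permanent random numbers.* Each unit receives an independent uniform random number. For that unit, the surveys are allotted disjoint intervals of lengths $f_i$. Loads of up to 1 are permitted, but the sample sizes are random.

*2. Rounding a transportation array.* Lemma 1 permits loads of up to 1 with fixed sample sizes. It does not control the joint inclusion probabilities, on which the SRSWOR variance formulas depend.

*3. Independent transversals.* Aharoni, Berger and Ziv (2007) proved the following; see Graf, Harris and Haxell (2021) for algorithmic versions. If the vertices of a graph of maximum degree $\Delta$ are partitioned into blocks of equal size $M\ge2\Delta$, there is a random independent set that has one vertex in each block and contains each vertex with probability $1/M$.

To apply this, let block $i$ consist of the possible samples of survey $i$, each repeated equally often so that all blocks have the same size $M$. Join two samples of different surveys if they intersect. If $n$ is the largest sample size, then $\Delta\le Mn\max_yL(y)$. Loads of at most $1/(2n)$ thus suffice. This argument works for arbitrary designs of fixed size, whereas ours use the symmetry of SRSWOR.

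Table 1 gives the bounds for samples of a common size $n$ from frames of at least $N$ units.

**Table 1. Loads that guarantee disjoint samples**

| Method | Features of SRSWOR retained | Bound | $n=100$, $N=10{,}000$ |
|---|---|---|---|
| Poisson sampling | first-order probabilities | $1$ | 1 |
| Rounding | these and the sample sizes | $1$ | 1 |
| Independent transversals | entire design | $1/(2n)$ | 0.005 |
| Theorem 1 | entire design | $1/2$ | 0.5 |
| Theorem 2 | entire design | $1-5n/N$ | 0.95 |

For these values of $n$ and $N$, Example 1 with $a=b=\ell=100$ shows that no method retaining the entire design can guarantee disjoint samples at load $0.991$. Theorem 2 thus leaves only a narrow range undecided. We do not know the best constant in (6), which lies between 1 and 5.

## APPENDIX

**Proof of Proposition 2**

(a) The process never leaves the set of disjoint systems. Fix $y\in U_i$ and let $\pi(t)$ be the probability that $y\in s_i$ at time $t$. By (2), the unit enters the sample at rate $f_i$ and leaves it at rate $1-f_i$. Hence $\pi'(t)=f_i-\pi(t)$. Since $\pi(0)=f_i$, we have $\pi(t)=f_i$ for all $t$.

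(b) We use path coupling (Bubley and Dyer (1997)). Consider two copies of the process (2) in the adjacent states $A\cup\{x\}$ and $A\cup\{x'\}$. Let $O=U_i\setminus(A\cup\{x,x'\})$. Couple their exchanges as follows.

- For $y\in O$ and $z\in A$, both perform $(y,z)$. They remain adjacent.
- For $y\in O$, the first performs $(y,x)$ while the second performs $(y,x')$.
- For $z\in A$, the first performs $(x',z)$ while the second performs $(x,z)$.
- The first performs $(x',x)$ alone, and the second performs $(x,x')$ alone.

The last three items comprise $(N_i-n_i-1)+(n_i-1)+2=N_i$ transitions. Each has rate $1/N_i$ and makes the copies equal. The copies therefore meet at rate 1, and their distributions at time $T$ are within $e^{-T}$ in total variation.

Any two samples are joined by at most $n_i$ steps between adjacent samples. The triangle inequality and the stationarity of SRSWOR give (b).

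(c) The initial draw requires the decomposition of a point of a transportation polytope into vertices, which is a standard polynomial-time computation. The total weight of a schedule is at most the total weight of all exchanges, which is at most $\sum_in_i$. The expected number of transitions is thus at most $T\sum_in_i$.

It remains to construct one schedule in polynomial time. The construction has $\sum_i(N_i-n_i)$ rounds, and a round multiplies the number of weighted chains by at most $n_i+1$, or adds $n_i$ new ones. We prevent this growth from accumulating.

Conditions (B1) and (B2) form a system of polynomially many linear equations in the weights. The coefficients are $0$ and $\pm1$, and the right-hand sides are $0$ or $1/N_i$. After each round, replace the weights by a basic nonnegative solution of this system supported on the chains already in use. Such a solution can be found in polynomial time. It has no more positive weights than there are equations, and by Cramer's rule these weights are rational numbers of polynomial length. The proof of Theorem 1 uses only that the weights are balanced, so the next round can proceed from this solution. ■
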